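# Multicalibration and Invariance from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the equivalence between extended multicalibration and invariance, the main theorem of Wu, Liu, Cui and Wu (2024). Both directions follow from one expansion of the squared loss under the source distribution. The proof uses only the tower property and the Cauchy–Schwarz inequality, and its bounds are optimal. Multicalibration error $\alpha$ gives invariance error $\sqrt\alpha$, in place of $2\sqrt\alpha$. Invariance error $\alpha$ gives multicalibration error $\min\{\alpha,1\}/D$, where $D$ is the smallest environment weight. This implies the originally stated bound $\sqrt{\alpha/D}$ except when $D<\alpha<1/D$, where we show that bound to be false. We also shorten the Gaussian convergence analysis of the accompanying algorithm, MC-Pseudolabel.

## 1 Introduction

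We study the link between multicalibration [5] and prediction under distribution shift. A predictor $f$ is multicalibrated if, on each of its level sets, its residual is orthogonal to every grouping function $h$ in a given class. Wu et al. [11] allow $h$ to depend on the label:

$$\mathbb E\big[h(X,Y)(Y-f(X))\mid f(X)\big]=0.$$

Their main theorem [11, Theorem 3.4] takes the grouping functions to be the density ratios of several environments against their mixture. It says that approximate multicalibration on the mixture is equivalent to approximate invariance [1], meaning that no environment gains much from post-processing.

The only proof of this theorem known to us is the original one, which adapts an argument of Błasiok et al. [2]. It has four ingredients:

- a two-sided comparison of $\ell_1$ and $\ell_2$ calibration errors;
- a change of conditional densities on each level set;
- a dual formula for the $\ell_1$ error;
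- a perturbation of the predictor, with a tuned step, clipped to $[0,1]$.

None of these is needed.

**Our contributions.** Let $h$ be the density ratio of an environment $P$ with weight $\pi$, and put $b=\mathbb E[h(Y-f)\mid f]$. The multicalibration error is $\mathbb E[b^2]$. For a correction $u$ that depends only on $f$, the squared risk satisfies

$$R_P(f)-R_P(f+u)=2\,\mathbb E[ub]-\mathbb E[hu^2].$$

1. We read both directions of the equivalence from this identity. Dropping the last term bounds the gain by $2\sqrt{\mathbb E[b^2]}$, which is already the first direction as originally stated. Taking $u=\pi b$ gains at least $\pi\,\mathbb E[b^2]$, which gives the second. No clipping is required, because $f+\pi b$ is an average of predictions and labels. The complete proof is in Appendix B.1.

2. We determine the optimal bound in each direction. This identifies the parameter range in which the second direction of [11] must be corrected.

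3. Separately, we solve the Gaussian dynamics of MC-Pseudolabel in closed form. A scalar induction replaces the block-matrix analysis behind [11, Theorem 5.2].

Theorem numbers in [11] refer to the June 2024 arXiv version. Earlier work is discussed in Appendix A.

## 2 Multicalibration with Joint Grouping Functions

**Settings.** Covariates $X$ take values in $\mathcal X$, and the label $Y$ takes values in $[0,1]$. All functions are measurable. A predictor is a map $f:\mathcal X\to[0,1]$, and its risk under $P$ is $R_P(f)=\mathbb E_P[(Y-f(X))^2]$. Expectations without a subscript are taken under the source measure $P_S$. Inside expectations we write $f$ for $f(X)$ and $h$ for $h(X,Y)$. Both definitions below are those of [11].

**Definition 2.1 (Multicalibration).** A predictor $f$ is *$\alpha$-approximately $\ell_2$ multicalibrated* w.r.t. $\mathcal H$ and $P_S$ if every $h\in\mathcal H$ satisfies

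$$K_2(f,h,P_S):=\mathbb E\Big[\big(\mathbb E[h(Y-f)\mid f]\big)^2\Big]\le\alpha .$$

**Definition 2.2 (Invariant Predictor).** Let $(P_e)_{e\in\mathscr E}$ be environments, let $\Phi(x)$ be a representation, and let $\mathcal G$ be the set of functions $\operatorname{supp}(\Phi)\to[0,1]$. For $g^\star\in\mathcal G$, the representation *elicits an $\alpha$-approximately invariant predictor* $g^\star\circ\Phi$ if

$$R_{P_e}(g^\star\circ\Phi)-R_{P_e}(g\circ\Phi)\le\alpha\qquad\text{for all }e\in\mathscr E,\ g\in\mathcal G .$$

## 3 Multicalibration and Invariance under Concept Shift

We begin with a single target measure. The following is [11, Theorem 3.1] without its factor 2.

**Theorem 3.1 (Risk Bound).** *Let $P$ have density $h$ with respect to $P_S$. If $K_2(f,h,P_S)\le\alpha$, then every $g:[0,1]\to[0,1]$ satisfies*

$$R_P(f)\le R_P(g\circ f)+\sqrt\alpha .$$

When the source is a mixture of the targets, the density ratios are bounded and a converse holds.

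**Theorem 3.2 (Equivalence of Multicalibration and Invariance).** *Let $P_S=\sum_{e\in\mathscr E}\pi_eP_e$, where the weights $\pi_e>0$ sum to one, and let $D=\min_e\pi_e$. Put $h_e=dP_e/dP_S$ and $\mathcal H=\{h_e:e\in\mathscr E\}$. Let $f=g^\star\circ\Phi$ with $g^\star\in\mathcal G$.*

1. *If $g^\star$ has a left inverse and $f$ is $\alpha$-approximately $\ell_2$ multicalibrated w.r.t. $\mathcal H$ and $P_S$, then $\Phi$ elicits the $\sqrt\alpha$-approximately invariant predictor $f$.*

2. *If $\Phi$ elicits the $\alpha$-approximately invariant predictor $f$, then $K_2(f,h_e,P_S)\le\min\{\alpha,1\}/\pi_e$ for every $e$. In particular, $f$ is $\min\{\alpha,1\}/D$-approximately $\ell_2$ multicalibrated w.r.t. $\mathcal H$ and $P_S$.*

**Remark 3.3.** (1) Statement 1 covers the bijections assumed in [11]. As there, the inverse is understood to be measurable. This is automatic for a Borel bijection between standard Borel spaces [6, §15.A].

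(2) The bound stated in [11] for statement 2 is $\sqrt{\alpha/D}$. Ours implies it when $\alpha\le D$, which is the whole range where that bound is at most 1. Ours also implies it when $\alpha\ge1/D$. Proposition 4.1 refutes it for every other $\alpha$. For the root error $\sqrt{K_2}$, statement 2 gives the bound $\sqrt{\alpha/D}$ for all $\alpha$.

(3) The measures need not have Lebesgue densities, so binary labels are included. The bound for each $e$ also holds with countably many environments.

## 4 Sharpness of the Bounds

Neither direction of Theorem 3.2 can be improved, even for two environments with densities on the unit square.

**Proposition 4.1 (From Invariance to Multicalibration).** *For every $D\in(0,1/2]$ and $c\in(0,1)$, there are two such environments, with smallest weight $D$, and a $c^2$-approximately invariant predictor with multicalibration error $c^2/D$. Consequently, the bound $\sqrt{\alpha/D}$ fails for every $\alpha\in(D,1/D)$.*

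**Proposition 4.2 (From Multicalibration to Invariance).** *For every $\alpha\in(0,1)$, statement 1 of Theorem 3.2 becomes false if $\sqrt\alpha$ is replaced by a smaller number depending only on $\alpha$.*

**Remark 4.3.** (1) For example, $D=1/16$ and $\alpha=c^2=1/4$ give error $4$, whereas $\sqrt{\alpha/D}=2$.

(2) The discrepancy comes from the last step of the proof in [11]. It uses $h_e\le1/D$ in a lemma that requires a bound on $h_e^2$. Once repaired, that argument gives $\sqrt\alpha/D$, which is never smaller than $\min\{\alpha,1\}/D$. The equivalence itself is unaffected.

## 5 MC-Pseudolabel: Convergence for Gaussian Data

This section is independent of the preceding ones, and labels are now real-valued. Let $X=(\Phi,\Psi)$, and let $(\Phi,\Psi,Y)$ be Gaussian with positive definite covariance $\Sigma$. Let $\mathcal H$ consist of the affine functions $h(x,y)$ for which $\mathbb E[h\mid\Phi,Y]$ is constant.

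As in [11, Theorem 5.2], the algorithm runs on the population without rounding, starting from $f_0=\mathbb E[Y\mid X]$. It fits $Y$ by least squares over $\mathcal H$ on each level set of $f_t$, which produces a pseudolabel $\tilde f_{t+1}$. It then sets $f_{t+1}=\mathbb E[\tilde f_{t+1}\mid X]$.

Adding a constant to $Y$ adds it to every iterate, so we assume $\mathbb E[Y]=0$. Define

$$m=\mathbb E[Y\mid\Phi],\qquad U=Y-m,\qquad V=\mathbb E[U\mid X],$$

$$s=\mathbb E[m^2],\qquad \sigma^2=\mathbb E[U^2],\qquad M=\mathbb E[V^2]/\sigma^2 .$$

**Theorem 5.1 (Closed Form of the Iterates).** *We have $0\le M<1$. If $s>0$, then, with $M^0=1$,*

$$f_t=k_t\,(m+M^tV),\qquad k_t=\frac{s+M^t\sigma^2}{s+M^{2t}\sigma^2},\tag{1}$$

*and $|f_t-m|\le(1+\sigma^2/s)(|m|+|V|)M^t$. If $s=0$, then $f_t=V$ for all $t$.*

**Remark 5.2.** (1) Write $\Sigma_{ab\cdot\Phi}=\Sigma_{ab}-\Sigma_{a\Phi}\Sigma_{\Phi\Phi}^{-1}\Sigma_{\Phi b}$. Gaussian regression gives $\sigma^2=\Sigma_{yy\cdot\Phi}$ and $\mathbb E[V^2]=\Sigma_{y\Psi\cdot\Phi}\Sigma_{\Psi\Psi\cdot\Phi}^{-1}\Sigma_{\Psi y\cdot\Phi}$. So $M$ is exactly the rate $M(\Sigma)$ of [11].

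(2) The convergence claim of [11] must exclude the case $s=0<M$. For instance, if $\Phi,Y,N$ are independent standard normals and $\Psi=Y+N$, then $m=0$ but every iterate equals $\Psi/2$.

## 6 Conclusion

The conditional residual $b$ that defines multicalibration is also the linear coefficient in the gain from post-processing. A small residual therefore limits every gain, and a large residual supplies a profitable correction. This proves the equivalence of multicalibration and invariance with optimal bounds.

## References

[1] M. Arjovsky, L. Bottou, I. Gulrajani and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[2] J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran. When does optimizing a proper loss yield calibration? *NeurIPS*, 2023. arXiv:2305.18764.

[3] L. Breiman and J. H. Friedman. Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association*, 80, 1985.

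[4] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023. arXiv:2301.13767.

[5] Ú. Hébert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[6] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[7] M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 119, 2022.

[8] A. H. Murphy. A new vector partition of the probability score. *Journal of Applied Meteorology*, 12, 1973.

[9] A. Roth. *Uncertain: Modern Topics in Uncertainty Estimation*. Lecture notes, 2022.

[10] Y. Wald, A. Feder, D. Greenfeld and U. Shalit. On calibration and out-of-domain generalization. *NeurIPS*, 2021. arXiv:2102.10395.

[11] J. Wu, J. Liu, P. Cui and Z. S. Wu. Bridging multicalibration and out-of-distribution generalization beyond covariate shift. *NeurIPS*, 2024. arXiv:2406.00661.

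[12] H. Ye and H. Li. Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364, 2026.

## Appendix A: Related Work

**Multicalibration.** The notion is due to Hébert-Johnson et al. [5], and the $\ell_2$ error is studied by Roth [9]. Relating calibration to risk by expanding a square is classical. With $h=1$ and $u=b$, our identity gives the reliability term of Murphy's decomposition [8].

The closest arguments to ours are those of Błasiok et al. [2, Theorem 2.4] and Globus-Harris et al. [4, Theorem 3.2]. The former use the unweighted expansion and a clipped update to compare smooth calibration with the gain from Lipschitz post-processing. The latter turn a multicalibration violation into a risk improvement by stepping along $h$ on a level set. We borrow the expansion and the improving step from these works. Our change is to keep the density ratio inside the expansion and to step by $\pi b$. This step stays in $[0,1]$ and yields the $\ell_2$ error directly.

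**Out-of-distribution Generalization.** Invariant predictors in the present sense come from Arjovsky et al. [1]. Wald et al. [10] relate exact invariance to calibration in every environment. Kim et al. [7] use density ratios as grouping functions under covariate shift, and Ye and Li [12] extend those transfer guarantees.

Joint grouping functions, the approximate equivalence, MC-Pseudolabel and the rate $M(\Sigma)$ are all due to Wu et al. [11]. They also observe that the Gaussian pseudolabels do not depend on $\Psi$. Our proof of Theorem 5.1 treats the iteration as alternating conditional expectations, in the spirit of Breiman and Friedman [3].

## Appendix B: Theory

### B.1 Multicalibration and Invariance under Concept Shift

Let $P$ have density $h$ with respect to $P_S$, and put $b=\mathbb E[h(Y-f)\mid f]$. Thus $K_2(f,h,P_S)=\mathbb E[b^2]$. For any bounded function $u$ of $f$, expanding the square and conditioning on $f$ gives

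$$R_P(f)-R_P(f+u)=\mathbb E\big[h\,(2u(Y-f)-u^2)\big]=2\,\mathbb E[ub]-\mathbb E[hu^2].\tag{2}$$

**Proof of Theorem 3.1.** Take $u=g\circ f-f$. Since $|Y-f|\le1$, we have $|b|\le\mathbb E[h\mid f]$, and hence $\mathbb E[hu^2]\ge\mathbb E[|b|u^2]$. By (2), the inequality $2|u|-u^2\le1$, and Cauchy–Schwarz,

$$R_P(f)-R_P(g\circ f)\le\mathbb E\big[|b|\,(2|u|-u^2)\big]\le\mathbb E|b|\le\sqrt\alpha .\qquad\blacksquare$$

**Proof of Theorem 3.2.** Fix $e$, and write $P=P_e$, $h=h_e$ and $\pi=\pi_e$.

*Statement 1.* If $\iota$ is a left inverse of $g^\star$, then $g\circ\Phi=(g\circ\iota)\circ f$ for every $g\in\mathcal G$. Apply Theorem 3.1.

*Statement 2.* Since $\pi P\le P_S$, the function $w=\pi h$ lies in $[0,1]$. Take $u=\pi b$. Then

$$f+u=\mathbb E\big[(1-w)f+wY\mid f\big]\in[0,1].$$

This is a function of $f$, so it equals $g\circ\Phi$ for some $g\in\mathcal G$. Its gain over $f$ is at most $\alpha$ by invariance, and at most $1$ because risks lie in $[0,1]$. By (2),

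$$\min\{\alpha,1\}\ \ge\ 2\pi\,\mathbb E[b^2]-\pi\,\mathbb E[wb^2]\ \ge\ \pi\,\mathbb E[b^2].\qquad\blacksquare$$

### B.2 Sharpness of the Bounds

In both examples $\Phi=f$ and $g^\star$ is the inclusion into $[0,1]$. We write $b_e=\mathbb E[h_e(Y-f)\mid f]$.

**Proof of Proposition 4.1.** Give the environments weights $D$ and $1-D$, with $X$ and $Y$ independent in each. Under $P_1$, let $X$ be uniform on $[0,D]$ and let $Y$ have any density with mean $c$. Under $P_2$, let $X$ be uniform on $(D,1]$ and let $Y$ be uniform on $[0,1]$. Put $f(x)=\frac12\mathbf 1\{x>D\}$.

The representation is constant in each environment, so the best post-processing predicts the mean label. It gains $c^2$ under $P_1$ and nothing under $P_2$. On the other hand, $h_1=\mathbf 1\{x\le D\}/D$, so $b_1=(c/D)\mathbf 1\{x\le D\}$. Hence $\mathbb E[b_1^2]=c^2/D$, while $b_2=0$.

If $D<\alpha<1/D$, we can choose $c$ with $\sqrt{\alpha D}<c^2<\min\{\alpha,1\}$. Then $f$ is $\alpha$-approximately invariant, and $c^2/D>\sqrt{\alpha/D}$. $\blacksquare$

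**Proof of Proposition 4.2.** Fix $\delta\in(0,1/2)$ and give the environments weights $\delta$ and $1-\delta$. Let $A=\{X\le1/2\}$, and put $f=\delta$ on $A$ and $f=1/2$ elsewhere. Choose densities such that:

- $P_1(A)=\sqrt\alpha$, with mean label $1-\delta$ on $A$ and $1/2$ off $A$;
- $P_2(A)=1$, with mean label $\delta$.

Then $b_2=0$ and $b_1=\sqrt\alpha\,(1-2\delta)\mathbf 1_A/P_S(A)$. Since $P_S(A)\ge1-\delta\ge(1-2\delta)^2$,

$$\mathbb E[b_1^2]=\frac{\alpha(1-2\delta)^2}{P_S(A)}\le\alpha .$$

Under $P_1$, changing the prediction on $A$ to $1-\delta$ gains $\sqrt\alpha\,(1-2\delta)^2$. This tends to $\sqrt\alpha$ as $\delta\to0$. $\blacksquare$

### B.3 MC-Pseudolabel: Convergence for Gaussian Data

**Proof of Theorem 5.1.** Positive definiteness gives $\sigma^2-\mathbb E[V^2]=\mathbb E[(Y-\mathbb E[Y\mid X])^2]>0$, so $0\le M<1$.

The Gaussian residual $Z=\Psi-\mathbb E[\Psi\mid\Phi,Y]$ is independent of $(\Phi,Y)$. Every affine $h$ equals $\mathbb E[h\mid\Phi,Y]$ plus a linear function of $Z$. Hence $\mathcal H$ is the set of affine functions of $Z$.

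If $f_t$ is affine, then $\mathbb E[Y\mid f_t,Z]$ is affine in $(f_t,Z)$. It agrees with a member of $\mathcal H$ on each level set of $f_t$, so it is the least-squares fit:

$$\tilde f_{t+1}=\mathbb E[Y\mid f_t,Z].\tag{3}$$

The variables $U$ and $V$ are centered and uncorrelated with $\Phi$, and $\mathbb E[UV]=\mathbb E[V^2]$. Therefore $\mathbb E[V\mid\Phi,Y]=\mathbb E[V\mid\Phi,U]=MU$. In particular, $V-MU$ is a function of $Z$.

Suppose $s>0$ or $M>0$, so that every $k_t$ is defined and positive. Formula (1) holds at $t=0$. Assume it at $t$, and put $W=m+M^{t+1}U$. Then $f_t/k_t-W=M^t(V-MU)$ is a function of $Z$. So conditioning on $(f_t,Z)$ is the same as conditioning on $(W,Z)$. As $Z$ is independent of $(W,Y)$, equation (3) becomes

$$\tilde f_{t+1}=\mathbb E[Y\mid W]=\frac{\mathbb E[YW]}{\mathbb E[W^2]}\,W=k_{t+1}\,(m+M^{t+1}U).$$

Conditioning on $X$ replaces $U$ by $V$, which proves (1) at $t+1$.

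If $s>0$, the error bound follows from $f_t-m=(k_t-1)m+k_tM^tV$ and $0\le k_t-1\le M^t\sigma^2/s$. If $s=0<M$, then $m=0$ and $k_t=M^{-t}$, so $f_t=V$. If $s=M=0$, then $f_0=V=0$, and (3) keeps every iterate at zero. $\blacksquare$

## Appendix C: Limitations

The equivalence is proved for squared loss and bounded labels, as in [11]. Its second direction is not proved with the originally stated constant when $D<\alpha<1/D$, because it is false there, and Theorem 3.2 gives the optimal replacement. We do not revisit the covariate-shift bound, the structure theory of grouping functions, or the stopping criterion of [11].
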